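# Behavioral Portfolio Selection with a Bid–Ask Spread: A Gain–Loss Inequality and the Critical Loss Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time prospect theory model of Jin and Zhou is often ill-posed however loss averse the investor is. This paper asks how much loss aversion makes it well-posed once every trade costs a proportion $\varepsilon$. We consider Itô prices with bounded, nondegenerate volatilities and a bounded market price of risk, and prove that the distribution of the gain of any tame zero-cost portfolio is controlled by that of its loss. Under a growth condition on the gain distortion, this gives a necessary and sufficient condition, free of the market and of $\varepsilon$, for a finite loss aversion to suffice. For a two-piece CRRA utility and power-like distortions satisfying this condition, the critical loss aversion in a Black–Scholes market is $\exp\{(c+o(1))\sigma^2T/\varepsilon^2\}$ as $\varepsilon\downarrow0$. Here $\sigma$ is the largest volatility, $T$ is the horizon, and $c$ is found in closed form. When $c>0$, the rate is attained by pyramiding with a trailing stop or by averaging down.

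## 1. Introduction

Cumulative prospect theory [Tversky and Kahneman (1992)] describes an investor who measures outcomes from a reference point, has an S-shaped utility, and distorts probabilities. Jin and Zhou (2008) placed this investor in a complete, frictionless, continuous-time market and found that her optimal value is easily infinite. They identified two causes:

- A claim with a finite price can have an infinite prospective value, because remote gains are overweighted (their Theorem 3.1 and Example 3.1).
- A loss can be moved to an event so rare that it is hardly felt (their Theorem 3.2).

Multiplying the disutility of losses by a large coefficient $k$ cures neither. Take utilities $x^\alpha$ and $kx^\beta$ and distortions $t^\gamma$ and $t^\delta$, for gains and losses respectively. Rásonyi and Rodrigues (2013) showed that the first failure occurs when $\alpha>\gamma$ and the second when $\beta<\delta$. They also showed that the model is well-posed if $\alpha<\beta$ and $\alpha/\gamma<1<\beta/\delta$. For $\alpha=\beta$, Section 9 of Jin and Zhou (2008) gives a critical value of $k$, possibly infinite.

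Both failures rely on positions that can be enlarged at no cost. It is therefore natural to ask what becomes of the critical loss aversion when there is a bid–ask spread. We show that, for $\alpha=\beta$ and $\delta\le\gamma$, any proportional cost $\varepsilon>0$ makes the critical value $k^*(\varepsilon)$ finite. In a Black–Scholes market whose most volatile stock has volatility $\bar\sigma$,

$$
\lim_{\varepsilon\downarrow0}\varepsilon^2\log k^*(\varepsilon)=\frac{\bar\sigma^2T}{8}\times
\begin{cases}
\gamma\,\kappa(\alpha/\gamma)^2,&\alpha>\gamma,\\
0,&\delta\le\alpha\le\gamma,\\
\delta\,\kappa(\alpha/\delta)^2,&\alpha<\delta,
\end{cases}
\tag{1.1}
$$

where

$$
\kappa(s):=\left|\int_1^s\sqrt{|1-1/t|}\,dt\right|=
\begin{cases}
\arccos\sqrt s-\sqrt{s(1-s)},&0\le s\le1,\\
\sqrt{s(s-1)}-\operatorname{arcosh}\sqrt s,&s\ge1.
\end{cases}
\tag{1.2}
$$

Thus the two causes of ill-posedness correspond to the two branches of one function.

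Earlier work on behavioral investors facing frictions has mainly concerned the existence of optimizers. With proportional costs, Chau and Rásonyi (2019) assume a bounded gain utility and solvency at all times, and Sidorenko (2025) also imposes nonnegative wealth. Chau and Rásonyi (2017) treat superlinear costs, under a condition that reads $\beta>\delta$ in the power case. Without frictions, He and Zhou (2011) find a loss aversion threshold in one period, and Carassus and Rásonyi (2015) identify the restriction $\alpha/\gamma\le\beta/\delta$ in multiperiod models. It is also known that proportional costs can remove arbitrage [Guasoni (2006)] and limit the leverage of a risk-neutral investor [Guasoni and Mayerhofer (2019)]. None of these results gives the size of the critical loss aversion under a spread.

Two standard tools are unavailable here. The spread destroys the static budget constraint on which the quantile method rests, and the distortions rule out dynamic programming. We prove instead an inequality between ordinary probabilities, valid for all tame portfolios, and apply the distortions afterwards. Several ingredients are classical. Homogeneous verification functions with gradient constraints go back to Davis and Norman (1990) and Dumas and Luciano (1991). Our stopping argument follows Burkholder (1973) and Lenglart (1977), and the lower bounds use the martingales of Kennedy (1976).

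The paper makes three contributions:

1. a gain–loss inequality under proportional costs, for any number of stocks with bounded Itô coefficients;
2. an exact criterion for a finite critical loss aversion, covering all concave utilities and all gain distortions that satisfy a growth condition;
3. the sharp rate (1.1), with its analogues for $\alpha<\beta$, for all moments, and for the odds of finishing ahead, when the largest volatility is constant and is attained by a fixed stock.

Section 2 sets up the model, and Section 3 describes the ill-posedness that survives a spread. Section 4 states the results. Sections 5–7 contain the upper estimates, Section 8 constructs the extremal policies, and Section 9 completes the proofs. Section 10 gives an example and Section 11 concludes. Two auxiliary functions are constructed in the appendix.

## 2. The Model

Fix $T>0$ and a filtered probability space satisfying the usual conditions, carrying a standard multidimensional Brownian motion $W$. Prices are quoted in units of the bank account. There are $m$ stocks, with

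$$
dS_i(t)=S_i(t)\,\sigma_i(t)'[\theta(t)dt+dW(t)],\qquad S_i(0)>0 .
$$

The following assumption holds throughout.

**Assumption 2.1.** The processes $\sigma_i,\theta$ are progressively measurable, and there are constants with $0<\underline\sigma\le|\sigma_i(t)|\le\bar\sigma$ and $|\theta(t)|\le\bar\theta$.

Stock $i$ is bought at $(1+\varepsilon)S_i$ and sold at $(1-\varepsilon)S_i$, where $0<\varepsilon<1$. A *portfolio* is an adapted, right-continuous process $\phi=(\phi_1,\dots,\phi_m)$ of finite variation, with $\phi(0-)=\phi(T)=0$. It records the numbers of shares held, and short sales are allowed. Its liquidation value is

$$
x(t)=x_0-\sum_i\int_{[0,t]}S_i\,(d\phi_i+\varepsilon|d\phi_i|)+\sum_i\big(\phi_i(t)-\varepsilon|\phi_i(t)|\big)S_i(t).
$$

The portfolio is *tame* if $x(\cdot)$ is bounded below by a constant, which may depend on $\phi$. We write $X:=x(T)$ and take the reference point to be $0$.

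The utilities $u_\pm:\mathbb R^+\to\mathbb R^+$ are continuous, concave and strictly increasing, with $u_\pm(0)=0$. The distortions $T_\pm$ are increasing homeomorphisms of $[0,1]$, extended by $T_\pm(t)=1$ for $t>1$. For a random variable $Z\ge0$ put

$$
V_\pm(Z):=\int_0^\infty T_\pm(P\{Z>a\})\,du_\pm(a).
$$

Given a loss aversion coefficient $k>0$, the problem is

$$
\text{Maximize }\ V_+(X^+)-kV_-(X^-)\quad\text{over tame portfolios.}
\tag{2.1}
$$

It is *well-posed* if its supremum is finite. The *critical loss aversion* $k^*(\varepsilon)\in[0,\infty]$ is the infimum of those $k$ for which (2.1) is well-posed.

**Remark 2.1.** Subadditivity of $u_\pm$ gives $V_\pm(Z+c)\le V_\pm(Z)+u_\pm(c)$ for constants $c\ge0$. Hence well-posedness does not depend on $x_0$, and **we take $x_0=0$ from now on**.

The next assumption is used only where it is cited. It holds whenever $T_+(t)\asymp t^\gamma$ for some $\gamma>0$, meaning that the ratio is bounded above and away from zero on $(0,1]$. In particular it covers the Tversky–Kahneman distortions.

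**Assumption 2.2.** There are $L\ge1$ and $0<\mu_0\le\mu_1$ such that $T_+(\lambda t)\le L\max(\lambda^{\mu_0},\lambda^{\mu_1})\,T_+(t)$ for all $\lambda>0$ and $t\in[0,1]$.

## 3. Ill-Posedness

One kind of ill-posedness needs only a single round trip, so no spread can remove it. The investor makes the size of her stake random, a device used in discrete time by Carassus and Rásonyi (2015).

**Lemma 3.1.** For each $\varepsilon$ and each $b>0$ there is $c\in(0,1)$ with the following property. For every bounded $Z\ge0$, some tame portfolio satisfies

$$
P\{X^->a\}\le P\{Z>a\},\qquad P\{X>a\}\ge c\,P\{bZ>a\}\qquad\forall a>0 .
$$

*Proof:* Only the law of $Z$ matters, so we may assume that $Z$ is a function of $W(T/2)$. At time $T/2$ spend $Z$ on the first stock. Sell when its price has been multiplied by $(1+b)(1+\varepsilon)/(1-\varepsilon)$, or else at $T$. Then $x(\cdot)\ge-Z$, and $X=bZ$ if the target is reached.

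On $[T/2,T]$, the increment of $\log S_1$ is a bounded drift plus a continuous martingale with total quadratic variation at least $\underline\sigma^2T/2$. By a time change, the target is reached with $\mathcal F_{T/2}$-conditional probability at least some constant $c>0$. *Q.E.D.*

**Theorem 3.1.** Let Assumption 2.2 hold. If (2.1) is well-posed for some $\varepsilon$ and $k$, then

$$
\sup_{Z\ge0\text{ bounded}}\ \frac{V_+(Z)}{1+V_-(Z)}<\infty .
\tag{3.1}
$$

*Proof:* Take $b=1$ in Lemma 3.1. Assumption 2.2 gives $T_+(ct)\ge L^{-1}c^{\mu_1}T_+(t)$ on $[0,1]$. Hence $L^{-1}c^{\mu_1}V_+(Z)-kV_-(Z)$ is at most the value of (2.1), for every bounded $Z\ge0$. *Q.E.D.*

## 4. Main Results

With $\kappa$ as in (1.2), define

$$
\Lambda(s):=\tfrac12\kappa(s)^2,\qquad v:=\frac{\bar\sigma}{2\varepsilon},\qquad \tau:=v^2T=\frac{\bar\sigma^2T}{4\varepsilon^2}.
$$

Thus $\tau$ is the horizon, measured in units of the time a price needs to move across the spread. The function $\Lambda$ is continuous, with $\Lambda(1)=0$ and $\Lambda(0)=\pi^2/8$. The ratio $\Lambda(s)/s$ decreases on $(0,1]$. It increases on $[1,\infty)$, where $\kappa$ is convex.

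**Theorem 4.1.** Let $0\le q<1<p$ and $\eta>0$. There is a constant $C$, depending only on $p,q,\eta,T,\bar\sigma,\bar\theta$, such that for every $\varepsilon$, every tame portfolio and every $a>0$,

$$
P\{X>a\}\le C e^{(\Lambda(p)+\Lambda(q)+\eta)\tau}\,
E\Big[\min\Big\{\Big(\frac{X^-}{a}\Big)^p,\Big(\frac{X^-}{a}\Big)^q\Big\}\Big].
\tag{4.1}
$$

It follows that Section 3 describes the only obstruction that loss aversion cannot overcome.

**Theorem 4.2.** Let Assumption 2.2 hold and fix $\varepsilon$. There is $K<\infty$ such that

$$
V_+(X^+)\le K\,V_+(X^-)\qquad\text{for every tame portfolio.}
\tag{4.2}
$$

Moreover, $k^*(\varepsilon)<\infty$ if and only if (3.1) holds.

For instance, $k^*(\varepsilon)$ is finite when $u_+=u_-$ and there is no distortion. If $u_+$ is unbounded, the same investor's problem in a frictionless Black–Scholes market with nonzero risk premium is ill-posed for every $k$, by Theorem 3.2 of Jin and Zhou (2008).

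**Remark 4.1.** Assumption 2.2 cannot be dropped. Let $u_\pm(x)=x^\alpha$, and let $T_+(t)=T_-(t)=\exp\{-(-\log t)^\gamma\}$ with $0<\gamma<1$, as in Prelec (1998). Then (3.1) holds. However, Lemma 3.1 with $Z=N\mathbf 1_A$ gives a value of at least
$$N^\alpha\big[b^\alpha T_+(cP(A))-kT_+(P(A))\big].$$
Since $T_+(ct)/T_+(t)\to1$ as $t\downarrow0$, the bracket is positive when $b^\alpha>k$ and $P(A)$ is small. Letting $N\to\infty$ shows that $k^*(\varepsilon)=\infty$.

We now take

$$
u_+(x)=x^\alpha,\quad u_-(x)=x^\beta,\quad T_+(t)\asymp t^\gamma,\quad T_-(t)\asymp t^\delta,\qquad\alpha,\beta,\gamma,\delta\in(0,1].
\tag{4.3}
$$

Put $s_+:=\alpha/\gamma$ and $s_-:=\beta/\delta$, and define

$$
\Gamma(\varepsilon):=\sup\frac{V_+(X^+)^{1/\alpha}}{V_-(X^-)^{1/\beta}},
$$

the supremum being over tame portfolios with $P\{X<0\}>0$. By (4.1), every other tame portfolio has $X=0$ a.s.

**Theorem 4.3.** Assume (4.3).

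(i) If $\alpha=\beta$ and $\delta\le\gamma$, then $k^*(\varepsilon)=\Gamma(\varepsilon)^\alpha\in(0,\infty)$, and (2.1) is well-posed exactly when $k\ge k^*(\varepsilon)$.

(ii) If $\alpha<\beta$ and $s_+<s_-$, then (2.1) is well-posed for every $k$, with value
$$\Big(1-\frac\alpha\beta\Big)\Big(\frac{\alpha}{k\beta}\Big)^{\alpha/(\beta-\alpha)}\Gamma(\varepsilon)^{\alpha\beta/(\beta-\alpha)}.$$

(iii) In all other cases (2.1) is ill-posed for every $k$ and $\varepsilon$.

(iv) Suppose also that $|\sigma_1(t)|\equiv\bar\sigma$. Then, in cases (i) and (ii),

$$
\lim_{\varepsilon\downarrow0}\frac{\log\Gamma(\varepsilon)}{\tau}=\min_{s_+\le s\le s_-}\frac{\Lambda(s)}{s}.
\tag{4.4}
$$

Formula (1.1) is (4.4) in case (i). The rate depends neither on the risk premium nor on the number of stocks.

The last result involves no preferences. For $s>0$, let $K_s(\varepsilon)$ be the smallest constant such that $E(X^+)^s\le K_s(\varepsilon)E(X^-)^s$ for all tame portfolios. For $s=1$ this is the best gain–loss ratio of Bernardo and Ledoit (2000). Let $K_0(\varepsilon)$ be the smallest constant such that $P\{X>0\}\le K_0(\varepsilon)P\{X<0\}$.

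**Theorem 4.4.** $K_s(\varepsilon)$ is finite for all $s\ge0$. If $|\sigma_1(t)|\equiv\bar\sigma$, then $\tau^{-1}\log K_s(\varepsilon)\to\Lambda(s)$ as $\varepsilon\downarrow0$. In particular, the best odds of finishing ahead rather than behind are then $\exp\{(\pi^2/32+o(1))\,\bar\sigma^2T/\varepsilon^2\}$.

## 5. Splitting

In Sections 5–8 and the appendix, $c$ and $C$ denote positive constants that do not depend on $\varepsilon$, the portfolio, or the level $a$. Note that $v\ge\bar\sigma/2$.

Let
$$n(t):=2\varepsilon\sum_i|\phi_i(t)|S_i(t)$$
be the cost of a round trip in the current position, and let $y(t):=x(t)+n(t)$. The pair $(x,y)$ moves in the half-plane $\mathbb D:=\{x\le y\}$, from $(0,0)$ to $(X,X)$. Integration by parts gives

$$
dx=n\,\xi'(\theta dt+dW)-dA^1,\qquad dy=n\,(\xi+\nu)'(\theta dt+dW)-dA^2,
\tag{5.1}
$$

where

$$
n\xi=\sum_i(\phi_i-\varepsilon|\phi_i|)S_i\sigma_i,\qquad n\nu=2\varepsilon\sum_i|\phi_i|S_i\sigma_i,\qquad dA^{1,2}=\varepsilon\sum_iS_i\big(|d\phi_i|\pm d|\phi_i|\big).
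$$

We set $\xi=\nu=0$ where $n=0$. Then $|\xi|\le v+\bar\sigma$ and $|\nu|\le\bar\sigma$, and both $A^1$ and $A^2$ are nondecreasing. So trading can only lower $x$ and $y$, while their volatility is limited by the gap between them.

**Lemma 5.1.** Let $F$ be $C^2$ on $\mathbb D\setminus\{0\}$, with $F(x,y)=n^sf(z)$ for $n=y-x>0$ and $z=x/n$. While the state stays away from the origin,
$$dF(x,y)=\mathcal AF\,dt+dM+dJ,$$
where $M$ is a local martingale and $J$ has finite variation. If $F$ is nondecreasing (nonincreasing) in both variables, then $J$ is nonincreasing (nondecreasing). The drift $\mathcal AF$ vanishes where $n=0$. Where $n>0$,

$$
\Big|\mathcal AF-\tfrac12n^sf''(z)|\zeta|^2\Big|\le Cn^s\big(|f'(z)||\zeta|+|f(z)|\big),\qquad|\zeta|\le v+\bar\sigma(1+|z|),
\tag{5.2}
$$

with $\zeta:=\xi-z\nu$. If $s>1$ and $F(0,0)=0$, the origin need not be excluded.

*Proof:* Apply Itô's formula to (5.1), and collect in $J$ the jumps and the continuous $dA^1,dA^2$ terms. These have the stated sign. Differentiating $n^sf(x/n)$ in the variables $(x,n)$ gives

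$$
\mathcal AF=n^s\Big[\tfrac12f''|\zeta|^2+f'\,\zeta\cdot\big((s-1)\nu+\theta\big)+f\big(\tfrac12s(s-1)|\nu|^2+s\,\nu\cdot\theta\big)\Big],
$$

which implies (5.2).

If $s>1$, let $F_j:=F\,\chi(j|(x,y)|)$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. By homogeneity, $F_j$, $\nabla F_j$ and $n^2D^2F_j$ converge uniformly to $F$, $\nabla F$ and $n^2D^2F$, all taken as zero at the origin. Hence Itô's formula passes to the limit. *Q.E.D.*

Fix $\Delta\in(0,1/2)$, eventually small, and put $w:=1-2\Delta$. Define

$$
R(t):=n(t)\mathbf 1_{\{x(t)\le-\Delta n(t)\}},\qquad R:=\sup_{t\le T}R(t),\qquad\varsigma_a:=\inf\{t\le T:R(t)>a\},
$$

with $\inf\emptyset=\infty$. Thus $R$ measures the largest position ever held while the paper loss was at least $\Delta$ times its round-trip cost. We split (4.1) into two estimates: the gain is controlled by $R$, and $R$ is controlled by the loss.

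## 6. Positive Part Estimate

**Proposition 6.1.** For $p>1$ and $a>0$,

$$
P\{X>a\}\le C\tau\exp\{w^{-2}\Lambda(p)\tau+C\sqrt\tau\}\;E\big[\min(1,R/a)^p\big].
$$

*Proof:* Let $G=n^pg(z)$ be the function of Lemma A.1. We bound its drift in three regions.

- For $z\ge-\Delta$, (5.2) and (A.2) give $\mathcal AG\le\lambda_+G$, where $\lambda_+:=w^{-2}\Lambda(p)v^2+Cv$.
- For $-2\Delta\le z\le-\Delta$, (5.2) gives $\mathcal AG\le Cv^2n^p$.
- For $z\le-2\Delta$, the drift is zero.

Hence $\mathcal AG\le\lambda_+G+Cv^2R(t)^p$ at all times.

The function $G$ is nonnegative and nondecreasing in both variables, and $G(0,0)=0$. Also $R(t)\le R\wedge a$ for $t<\varsigma_a$. Lemma 5.1, localization and Fatou's lemma therefore yield

$$
E\big[e^{-\lambda_+(T\wedge\varsigma_a)}G\big(x(T\wedge\varsigma_a),y(T\wedge\varsigma_a)\big)\big]\le C\tau\,E[(R\wedge a)^p].
$$

On $\{R\le a\}$ we have $\varsigma_a=\infty$, and $G(X,X)=c(X^+)^p$. So

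$$
P\{X>a,\ R\le a\}\le C\tau e^{\lambda_+T}E[\min(1,R/a)^p].
$$

Adding $P\{R>a\}\le E[\min(1,R/a)^p]$ completes the proof. *Q.E.D.*

## 7. Negative Part Estimate

**Proposition 7.1.** For $0\le q<1$, $r>1$ and $a>0$,

$$
P\{R>a\}\le C\exp\{rw^{-2}\Lambda(q/r)\tau+C\sqrt\tau\}\;E\big[(X^-/a)^q\,\mathbf 1_{\{X^->\Delta a/2\}}\big].
$$

*Proof:* Let $H=n^{q/r}h(z)$ be the function of Lemma A.2 with $s=q/r$. Set $F:=H^r=n^qf(z)$, where $f=h^r$. A nonnegative smooth function satisfies $(h')^2\le Ch$ locally. Hence $F$ is $C^2$ off the origin, and $f=f'=f''=0$ wherever $h=0$.

Where $h>0$,
$$\frac{f''}{f}=r\,\frac{h''}{h}+\Big(1-\frac1r\Big)\Big(\frac{f'}{f}\Big)^2 .$$
Writing $U:=|f'||\zeta|/f$, we obtain from (5.2)

$$
\frac{\mathcal AF}{F}\ge-\frac r2\,\frac{(h'')^-}{h}\,|\zeta|^2+\frac12\Big(1-\frac1r\Big)U^2-CU-C .
$$

The quadratic in $U$ is bounded below, which is the reason for taking the power $r$. By (A.3), it follows that

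$$
\mathcal AF\ge-\lambda_-F,\qquad\lambda_-:=rw^{-2}\Lambda(q/r)v^2+Cv .
\tag{7.1}
$$

We apply this to the shifted pair $(\tilde x,\tilde y):=(x+\Delta a/2,\ y+\Delta a/2)$, which also satisfies (5.1). Work on the event $\{R>a\}=\{\varsigma_a\le T\}$. By right-continuity, at time $\varsigma_a$ we have $n\ge a$ and $x\le-\Delta n$. Hence $\tilde x\le-\Delta n/2$ at that time, and

$$
F(\tilde x(\varsigma_a),\tilde y(\varsigma_a))\ge ca^q .
\tag{7.2}
$$

Let $\varsigma':=T\wedge\inf\{t\ge\varsigma_a:\tilde x(t)\ge-\Delta n(t)/4\}$. On $[\varsigma_a,\varsigma')$ we have $\tilde x<0$ and $n\le4|\tilde x|/\Delta$. By (5.1), $-\tilde x$ then solves a linear equation with bounded coefficients and an added nondecreasing term. It therefore dominates a positive stochastic exponential on $[\varsigma_a,\varsigma']$, so the shifted state stays away from the origin.

By Lemma 5.1 and (7.1), $e^{\lambda_-t}F(\tilde x,\tilde y)$ is a local submartingale on $[\varsigma_a,\varsigma']$. It is bounded, because $F(\tilde x,\tilde y)\le F(\tilde x,\tilde x)=c|\tilde x|^q$ and the portfolio is tame.

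At time $\varsigma'$ there are two possibilities. Either $\tilde x\ge-\Delta n/4$, so that $F=0$, or $\varsigma'=T$ and $X^->\Delta a/2$. In both cases $F\le C(X^-)^q\mathbf 1_{\{X^->\Delta a/2\}}$. Optional sampling and (7.2) give

$$
ca^qP\{R>a\}\le Ce^{\lambda_-T}E\big[(X^-)^q\mathbf 1_{\{X^->\Delta a/2\}}\big].
$$

*Q.E.D.*

## 8. Two Gambling Policies

In this section $|\sigma_1(t)|\equiv\bar\sigma$. Only $S:=S_1$ is traded, and we normalize $S(0)=1$.

By Girsanov's theorem there is $\tilde P\sim P$ under which $\bar\sigma^{-1}\log S$ is a standard Brownian motion. The density and its reciprocal have all moments and do not depend on $\varepsilon$. By Hölder's inequality, for $0<r<r'$,

$$
\|Z\|_{L^r(\tilde P)}\le C\|Z\|_{L^{r'}(P)},\qquad\|Z\|_{L^r(P)}\le C\|Z\|_{L^{r'}(\tilde P)} .
\tag{8.1}
$$

For a standard $\tilde P$-Brownian motion $B$, let $B^*$ be its running maximum. Put $D:=B^*-B$, and let $\vartheta_d$ be the first time $D$ equals $d$.

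**Lemma 8.1.** Let $\kappa,d,\lambda>0$.

(i) If $\lambda\tanh\kappa d=\kappa$, then $\tilde E[e^{\lambda B^*(\tau)};\vartheta_d>\tau]\ge e^{\kappa^2\tau/2}$.

(ii) If $\kappa d<\pi/2$, $\lambda\tan\kappa d=\kappa$ and $0<d'<d$, then $\tilde E[e^{\lambda B^*(\tau)};\vartheta_{d'}>\tau]\le Ce^{-\kappa^2\tau/2}$.

*Proof:* Following Kennedy (1976), consider respectively

$$
e^{\lambda B^*(t)-\kappa^2t/2}\sinh\kappa(d-D(t)),\qquad e^{\lambda B^*(t)+\kappa^2t/2}\sin\kappa(d-D(t)),
$$

stopped at $\vartheta_d$. The $dt$ terms in Itô's formula cancel. The $dB^*$ terms cancel by the condition on $\lambda$, since $B^*$ grows only when $D=0$. Both processes are nonnegative and dominated on $[0,\tau]$ by a multiple of $e^{\lambda B^*(\tau)}$, so they are martingales. Both vanish at $\vartheta_d$.

Now take expectations. For (i), use $\sinh\kappa(d-D)\le\sinh\kappa d$. For (ii), use $\sin\kappa(d-D)\ge\sin\kappa(d-d')$ on $\{\vartheta_{d'}>\tau\}$. *Q.E.D.*

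The first policy buys at every new high and sells at a trailing stop.

**Proposition 8.1 (pyramiding).** Let $p>1$ and $\eta>0$. For all small $\varepsilon$, some tame portfolio has $X\ge-1$ and $E(X^+)^p\ge e^{(\Lambda(p)-\eta)\tau}$.

*Proof:* Fix $s\in(1,p)$, and put
$$\kappa=\kappa(s),\qquad d=\kappa^{-1}\operatorname{arcosh}\sqrt s,\qquad\lambda=s/(1+d).$$
By (1.2), $\kappa(1+d)=\sqrt{s(s-1)}$, so $\lambda\tanh\kappa d=\kappa$. Choose $\ell>1+d$ with $\lambda\ell<p$, and let $j:=1/(2\varepsilon\ell)$.

Write $S(t)=\exp\{2\varepsilon B(v^2t)\}$, and let $M$ be the running maximum of $S$. Hold $M(t)^j$ shares until time $T\wedge v^{-2}\vartheta_d$, and then sell. Purchases take place at price $(1+\varepsilon)M$, so the total outlay is $(1+\varepsilon)(1+jM^{j+1})/(j+1)$. Up to the sale,

$$
x(t)=-\frac{1+\varepsilon}{j+1}+M^{j+1}\Big[(1-\varepsilon)\frac SM-\frac{1+\varepsilon}{1+2\varepsilon\ell}\Big].
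$$

Since $S/M\ge e^{-2\varepsilon d}$, the bracket is at least $2\varepsilon(\ell-1-d)+O(\varepsilon^2)\ge c\varepsilon$. Hence, for small $\varepsilon$, we have $x(\cdot)\ge-1$, and $X+1\ge c\varepsilon e^{B^*(\tau)/\ell}$ on $\{\vartheta_d>\tau\}$.

By (8.1) and Lemma 8.1(i),

$$
\|X+1\|_{L^p(P)}\ge c\|X+1\|_{L^{\lambda\ell}(\tilde P)}\ge c\varepsilon\,e^{\Lambda(s)\tau/p}.
$$

Choosing $s$ close to $p$ proves the claim. *Q.E.D.*

The second policy buys at every new low and sells at the first sufficient rebound.

**Proposition 8.2 (averaging down).** Let $0<q<1$ and $\eta>0$. For all small $\varepsilon$, some tame portfolio has $P\{X<1\}+E(X^-)^q\le e^{-(\Lambda(q)-\eta)\tau}$.

*Proof:* Fix $s\in(q,1)$, and put
$$\kappa=\kappa(s),\qquad d=\kappa^{-1}\arccos\sqrt s,\qquad\lambda=s/(d-1).$$
By (1.2), $\kappa(d-1)=\sqrt{s(1-s)}$, so $\lambda\tan\kappa d=\kappa$. Choose $\ell<d-1$ with $\lambda\ell>q$, then $d'\in(1+\ell,d)$, and let $j:=1/(2\varepsilon\ell)$.

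Write $S(t)=\exp\{-2\varepsilon B(v^2t)\}$, and let $M$ now be the running minimum of $S$. Hold $\frac{j-1}{1+\varepsilon}M(t)^{-j}$ shares until time $T\wedge v^{-2}\vartheta_{d'}$, and then sell. The total outlay is $jM^{1-j}-1$, so up to the sale

$$
x(t)=1+\frac{j-1}{1+\varepsilon}\,M^{1-j}\Big[(1-\varepsilon)\frac SM-\frac{1+\varepsilon}{1-2\varepsilon\ell}\Big].
$$

The bracket is always at least $-C\varepsilon$. When $D=d'$ it equals $2\varepsilon(d'-1-\ell)+O(\varepsilon^2)>0$. Hence $x(t)\ge-Ce^{B^*(v^2t)/\ell}$, and $X\ge1$ on $\{\vartheta_{d'}\le\tau\}$.

Let $Z:=e^{B^*(\tau)/\ell}\mathbf 1_{\{\vartheta_{d'}>\tau\}}$. Since $q<\lambda\ell<s$, (8.1) and Lemma 8.1(ii) give

$$
P\{X<1\}+E(X^-)^q\le C\,EZ^q\le C(\tilde EZ^{\lambda\ell})^{q/(\lambda\ell)}\le Ce^{-q\Lambda(s)\tau/s}.
$$

To make the portfolio tame, sell also when $B^*$ first reaches a level $N$. As $N\to\infty$, the resulting terminal wealth eventually equals $X$ almost surely, and its negative part is dominated by $Ce^{B^*(\tau)/\ell}\in L^q(P)$. So the last estimate holds, with $2C$ in place of $C$, for large $N$. Choosing $s$ close to $q$ proves the claim. *Q.E.D.*

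## 9. Proof of Main Results

*Proof of Theorem 4.1:* Let $K_-$ be the factor in front of the expectation in Proposition 7.1. By Fubini's theorem,

$$
\begin{aligned}
E[\min(1,R/a)^p]&=\int_0^1pt^{p-1}P\{R>ta\}\,dt\\
&\le K_-\,E\Big[(X^-/a)^q\int_0^{1\wedge(2X^-/(\Delta a))}pt^{p-q-1}dt\Big]\\
&\le CK_-\,E\big[\min\{(X^-/a)^p,(X^-/a)^q\}\big].
\end{aligned}
$$

Insert this in Proposition 6.1. Choose $\Delta$ near $0$ and $r$ near $1$ so that
$$w^{-2}[\Lambda(p)+r\Lambda(q/r)]\le\Lambda(p)+\Lambda(q)+\eta/2.$$
Since $\tau e^{C\sqrt\tau}\le C'e^{\eta\tau/2}$, we obtain (4.1). *Q.E.D.*

*Proof of Theorem 4.2:* In this proof constants may depend on $\varepsilon$. Use (4.1) with $q=0$ and $p>1+1/\mu_0$. For $t\ge0$,
$$\min(1,t^p)\le\sum_{j\ge1}2^{-(j-1)p}\mathbf 1_{\{t>2^{-j}\}}.$$
Hence

$$
P\{X>a\}\le\sum_{j\ge1}2^{-j}t_j\le\sup_jt_j,\qquad t_j:=C2^{-j(p-1)}P\{2^jX^->a\}.
$$

By Assumption 2.2,

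$$
T_+(P\{X>a\})\le\sum_jT_+(t_j)\le C\sum_j2^{-j(p-1)\mu_0}\,T_+(P\{2^jX^->a\}).
$$

Integrate against $du_+(a)$. Concavity gives $V_+(2^jX^-)\le2^jV_+(X^-)$, and $(p-1)\mu_0>1$. So the series converges, which proves (4.2).

If (3.1) holds, then $V_+(X^+)\le C(1+V_-(X^-))$, and (2.1) is well-posed for $k\ge C$. The converse is Theorem 3.1. *Q.E.D.*

For the power case we use the Lorentz quasi-norms

$$
\|Z\|_{s,\alpha}:=\Big(\int_0^\infty P\{Z>a\}^{\alpha/s}\,d(a^\alpha)\Big)^{1/\alpha}.
$$

Here $\|Z\|_{s,s}=\|Z\|_{L^s}$. Under (4.3), $V_+(Z)^{1/\alpha}$ is comparable to $\|Z\|_{s_+,\alpha}$, and $V_-(Z)^{1/\beta}$ to $\|Z\|_{s_-,\beta}$. On a probability space one has the standard embeddings [Bennett and Sharpley (1988, Chapter 4)]

$$
\|Z\|_{s,\alpha}\le C\|Z\|_{s',\alpha'}\qquad\text{if }s<s',\ \text{ or if }s=s'\text{ and }\alpha\ge\alpha' .
\tag{9.1}
$$

**Lemma 9.1.** Let $0<\alpha\le s$ and $\eta>0$. There is $C$, independent of $\varepsilon$, such that every tame portfolio satisfies
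$$\|X^+\|_{s,\alpha}\le Ce^{(\Lambda(s)+\eta)\tau/s}\|X^-\|_{s,\alpha}.$$

*Proof:* Since $\Lambda$ is continuous and $\Lambda(1)=0$, we can choose $0<q<\min(1,s)$ and $p>\max(1,s)$ so that (4.1) holds with the factor $K:=Ce^{(\Lambda(s)+\eta)\tau}$. Put $c_j:=\min(2^{(j+1)p},2^{(j+1)q})$. Then

$$
P\{X>a\}\le K\sum_{j\in\mathbb Z}c_jP\{X^->2^ja\}.
$$

Raise this to the power $\alpha/s\le1$, use subadditivity, and integrate:

$$
\|X^+\|_{s,\alpha}^\alpha\le K^{\alpha/s}\sum_{j\in\mathbb Z}\big(c_j2^{-js}\big)^{\alpha/s}\,\|X^-\|_{s,\alpha}^\alpha .
$$

The series converges because $q<s<p$. *Q.E.D.*

*Proof of Theorem 4.3:* We first bound $\Gamma$ from above in cases (i) and (ii). If $s_+=s_-$, then $\alpha=\beta$ and Lemma 9.1 applies directly. Otherwise take any $s\in[s_+,s_-)$. Since $\alpha\le s_+\le s$, Lemma 9.1 and (9.1) give

$$
\|X^+\|_{s_+,\alpha}\le\|X^+\|_{s,\alpha}\le Ce^{(\Lambda(s)+\eta)\tau/s}\|X^-\|_{s_-,\beta}.
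$$

Hence $\Gamma(\varepsilon)<\infty$. By continuity of $\Lambda$, the upper limit in (4.4) is at most the stated minimum. Also $\Gamma(\varepsilon)>0$, by Lemma 3.1.

(i), (ii). Tame portfolios can be scaled by any positive constant. So the value of (2.1) is $\sup_{t\ge0}[\Gamma(\varepsilon)^\alpha t^\alpha-kt^\beta]$, and both statements follow.

(iii). By Theorem 3.1 it suffices to violate (3.1). In each of the following cases let $N\to\infty$.

- If $\alpha>\beta$, take $Z=N$.
- If $s_+>s_-$, take $Z=N\mathbf 1_A$ with $P(A)=N^{-s_-}$. Then $V_-(Z)$ is bounded, while $V_+(Z)\ge cN^{\gamma(s_+-s_-)}$.
- If $\alpha<\beta$ and $s_+=s_-=s$, then $\gamma<\delta$. Take $Z\le N$ with $P\{Z>a\}=(\log N)^{-1/\delta}\min(1,a^{-s})$ for $0<a<N$. Then $V_-(Z)$ is bounded, while $V_+(Z)\ge c(\log N)^{1-\gamma/\delta}$.

(iv). It remains to bound $\Gamma$ from below.

If $s_+>1$, the minimum in (4.4) is attained at $s_+$. Use Proposition 8.1 with $p=s_+$. Then $V_-(X^-)\le1$, while $\|X^+\|_{s_+,\alpha}\ge c\|X^+\|_{L^{s_+}}$ by (9.1). This gives the rate $\Lambda(s_+)/s_+$.

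If $s_-<1$, the minimum is attained at $s_-$. Use Proposition 8.2 with $q\in(s_-,1)$ and small $\eta$. Then $V_+(X^+)\ge T_+(1/2)$ for small $\varepsilon$, while
$$\|X^-\|_{s_-,\beta}\le C\|X^-\|_{L^q}\le Ce^{-(\Lambda(q)-\eta)\tau/q}.$$
Letting $\eta\downarrow0$ and $q\downarrow s_-$ gives the rate $\Lambda(s_-)/s_-$.

If $s_+\le1\le s_-$, the minimum is $0$. Lowering $\varepsilon$ raises the wealth of every portfolio, so $\Gamma(\varepsilon)\ge\Gamma(1/2)>0$ for $\varepsilon\le1/2$. *Q.E.D.*

*Proof of Theorem 4.4:* For $s>0$, the upper bound is Lemma 9.1 with $\alpha=s$. For $s=0$, take $q=0$ and $p$ near $1$ in (4.1), and let $a\downarrow0$.

The lower bound follows from Proposition 8.1 for $s>1$, from Proposition 8.2 for $0<s<1$, and from monotonicity in $\varepsilon$ for $s=1$. For $s=0$, Proposition 8.2 gives $P\{X>0\}\ge1/2$ and $P\{X<0\}\le e^{-(\Lambda(q)-\eta)\tau}$ for small $\varepsilon$. Now let $q$ and $\eta$ tend to $0$. *Q.E.D.*

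## 10. An Example with the Tversky–Kahneman Utility

Take $\alpha=\beta=0.88$ in a Black–Scholes market. In each of the following cases the frictionless problem is ill-posed for every $k$.

- With no distortion ($\gamma=\delta=1$), (1.1) gives $\log k^*(\varepsilon)\sim c\,\bar\sigma^2T/\varepsilon^2$ with $c\approx1.04\times10^{-4}$. Averaging down attains the rate.
- With a common distortion $\gamma=\delta=0.65$, the same holds with $c\approx1.33\times10^{-3}$. Pyramiding attains the rate.
- With the original estimates $\gamma=0.61$ and $\delta=0.69$, Theorem 4.3(iii) applies. No spread and no loss aversion make the problem well-posed.

For $\bar\sigma=0.2$ and $T=1$, the leading term $c\,\bar\sigma^2T/\varepsilon^2$ equals $1$ at $\varepsilon\approx0.2\%$ in the first case and at $\varepsilon\approx0.7\%$ in the second. These figures indicate a scale only, since (1.1) does not bound the lower-order terms.

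## 11. Concluding Remarks

A bid–ask spread removes both causes of ill-posedness found by Jin and Zhou, provided that loss aversion is large enough. Under Assumption 2.2, what remains is condition (3.1), which concerns the investor alone. In the Black–Scholes case, for power-like preferences with $\alpha=\beta$ and $\delta\le\gamma$, either cause ($\alpha>\gamma$ or $\alpha<\delta$) makes the required loss aversion exponentially large in $\bar\sigma^2T/\varepsilon^2$.

Several questions are left open. We have not shown that the supremum in Theorem 4.3(ii) is attained. When the rate in (4.4) is zero, our estimates do not give the true order of $\Gamma(\varepsilon)$. Finally, for general random volatilities we have proved only the upper bound in (4.4).

## Appendix A. Two Auxiliary Functions

If $F(x,y)=n^sf(z)$, with $n=y-x$ and $z=x/n$, then

$$
F_x=n^{s-1}[(1+z)f'-sf],\qquad F_y=n^{s-1}[sf-zf'].
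\tag{A.1}
$$

We smooth such functions by narrowing the spread. Let $\psi$ be a smooth probability density with compact support in $(0,2\Delta)$, and recall that $w=1-2\Delta$. Given $F_0=n^sf_0(z)$, its *$\psi$-average* is

$$
F(x,y):=\int F_0\big(x+bn,\ x+(b+w)n\big)\psi(b)\,db=n^sf(z),\qquad f(z)=w^s\!\int f_0\Big(\frac{z+b}{w}\Big)\psi(b)\,db .
$$

Both arguments of $F_0$ are convex combinations of $x$ and $y$. So averaging preserves monotonicity in both variables, and it leaves the values on the diagonal unchanged. The function $f$ is smooth, being a convolution.

**Lemma A.1.** Let $p>1$. There is a continuous function $G=n^pg(z)\ge0$ on $\mathbb D$, smooth off the origin and nondecreasing in both variables, with $G(x,x)=c(x^+)^p$. Moreover $g=0$ on $(-\infty,-2\Delta]$, and on $[-\Delta,\infty)$,

$$
g''\le2w^{-2}\Lambda(p)\,g,\qquad(1+|z|)|g'|+(1+|z|)^2|g''|\le Cg .
\tag{A.2}
$$

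*Proof:* Let $\kappa=\kappa(p)$ and $z_1=\kappa^{-1}\operatorname{arcosh}\sqrt p$. Then $\tanh\kappa z_1=\sqrt{1-1/p}$ and $\kappa(1+z_1)=\sqrt{p(p-1)}$. Define

$$
g_0(z):=\begin{cases}0,&z\le0,\\ \sinh\kappa z,&0\le z\le z_1,\\ c(1+z)^p,&z\ge z_1,\end{cases}
$$

with $c$ chosen for continuity. Since $\kappa\coth\kappa z_1=p/(1+z_1)$, the function $g_0$ is $C^1$ on $(0,\infty)$. It satisfies $g_0''\le\kappa^2g_0$ there, because $p(p-1)/(1+z)^2\le\kappa^2$ for $z\ge z_1$.

By (A.1), monotonicity of $n^pg_0(z)$ amounts to $zg_0'\le pg_0\le(1+z)g_0'$. This is clear outside $[0,z_1]$. On $[0,z_1]$ it reads
$$0\le\frac p\kappa\tanh\kappa z-z\le1.$$
The middle expression has derivative $p/\cosh^2\kappa z-1\ge0$, and it takes the values $0$ and $1$ at the endpoints.

Let $G$ be the $\psi$-average of $n^pg_0(z)$, with $\psi$ supported in $(\Delta,2\Delta)$. Near a diagonal point other than the origin, $G$ equals $c\int(x+(b+w)n)^p\psi(b)db$ if $x>0$, and $0$ if $x<0$. So $G$ is smooth there too.

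For $z\ge-\Delta$ the average involves only positive arguments of $g_0$. This gives $g>0$ and the first inequality in (A.2). The second follows from positivity on compact intervals and from the power form of $g_0$ for large $z$. *Q.E.D.*

**Lemma A.2.** Let $0\le s<1$. There is a smooth function $H=n^sh(z)\ge0$ on $\mathbb D\setminus\{0\}$, nonincreasing in both variables, with $H(x,x)=c|x|^s$ for $x<0$. Moreover $h=0$ on $[-\Delta/4,\infty)$, $h\ge c$ on $(-\infty,-\Delta/2]$, and on $\mathbb R$,

$$
(h'')^-\le2w^{-2}\Lambda(s)\,h,\qquad(1+|z|)^2(h'')^-\le Ch .
\tag{A.3}
$$

*Proof:* Let $\kappa=\kappa(s)$. Let $u\in(0,\pi/2]$ solve $u\cot u=s$, and put $t_1:=u/\kappa$. Define

$$
h_0(t):=\begin{cases}0,&t\le0,\\ \sin\kappa t,&0\le t\le t_1,\\ ct^s,&t\ge t_1,\end{cases}
$$

with $c$ chosen for continuity. The function $h_0$ is nondecreasing, is $C^1$ on $(0,\infty)$, and has a convex kink at $0$.

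Since $s=u\cot u\ge\cos^2u$, we have $s(1-s)\le\sin^2u\le\kappa^2t_1^2$. Hence $h_0''\ge-\kappa^2h_0$ on $\mathbb R$, in the sense of distributions.

By (A.1), $n^sh_0(-z)$ is nonincreasing in both variables if $(t-1)h_0'\le sh_0\le th_0'$. This is clear outside $(0,t_1)$. On $(0,t_1)$, the right inequality reads $\kappa t\cot\kappa t\ge s$, which holds by the choice of $u$. The left one reads $\kappa t-s\tan\kappa t\le\kappa$. It holds because

$$
\sup_{0\le\varphi<\pi/2}(\varphi-s\tan\varphi)=\arccos\sqrt s-\sqrt{s(1-s)}=\kappa(s).
$$

Let $H$ be the $\psi$-average of $n^sh_0(-z)$, with $\psi$ supported in $(\Delta/4,\Delta/2)$. Near a diagonal point other than the origin, $H$ equals $c\int(-x-bn)^s\psi(b)db$ if $x<0$, and $0$ if $x>0$. So $H$ is smooth there too. The function $h$ is nonincreasing, vanishes on $[-\Delta/4,\infty)$, and is positive at $-\Delta/2$.

Convolving $h_0''\ge-\kappa^2h_0$ gives the first inequality in (A.3). The second follows from the first for bounded $z$, and from the power form of $h_0$ as $z\to-\infty$. *Q.E.D.*
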